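# Lower Bounds for Deriving Indistinguishability

Claude

*Autonomous unpublished manuscript*

### EXPSPACE-Hardness of Koutsos's Rules with Block-Cipher Lengths, and Tight Bounds without Encryption or Zero

**Abstract.** Koutsos gave a 3-NEXPTIME procedure for derivability in a set of inference rules for computational indistinguishability, and asked for a lower bound. We prove that the problem is EXPSPACE-hard when plaintext lengths are compared by the block-cipher rules of his paper. More generally, this holds for length rules that give all names the same length and give no length to unpadded adversarial outputs. For formulas without the encryption and zero symbols, and for arbitrary length rules, we obtain tight bounds: derivability is coNEXPTIME-complete, and the smallest tree-like derivations have worst-case size $2^{2^{\Theta(n)}}$.

## I. Introduction

Computational proofs of security protocols are long, and one would like a machine to find them. The logic of Bana and Comon [2] makes this a problem of first-order deduction. Messages are terms, a security goal is a formula $\vec u\sim\vec v$, and cryptographic assumptions are axioms.

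*a) Deciding Security.* Koutsos [1] selected a sound set Ax of rules for this logic, covering IND-CCA2 encryption, and studied the following problem.

> **Input:** Two vectors $\vec u,\vec v$ of ground terms, of equal length.
> **Question:** Does $\vec u\sim\vec v$ have a derivation from Ax?

His procedure guesses a derivation of triply exponential size and checks it. He leaves open whether a faster procedure exists, and proposes the search for a lower bound. We know of no earlier answer.

*b) Contributions.* We show that the problem is EXPSPACE-hard for the length rules of [1], already with a single key pair. We also determine the complexity for *plain* formulas, those that contain neither the encryption symbol nor the zero symbol. For them derivability is coNEXPTIME-complete, and tree-like derivations of doubly exponential size are both sufficient and, in the worst case, necessary. Hence a procedure that writes down a derivation tree can save at most one of the three exponentials.

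*c) Scope and Limitations.* The bounds concern derivability. Every formula in our reductions is computationally valid, and the difficulty is to tell whether Ax proves it. We exploit two restrictions made in [1]: there is no transitivity rule, and function application is not allowed on the zero symbol. We do not prove a matching upper bound for the full problem.

*d) Outline.* Sections II and III recall the logic and the axioms, and Section IV states the results. Section V relates derivations to decision trees, and Section VI builds the gadget common to our reductions. Sections VII and VIII prove the theorems. Related works are in Section IX, and two longer proofs are in the appendices.

## II. The Logic

All terms are ground. They are built from names and the following symbols:

- pairs $\langle\cdot,\cdot\rangle$ and projections $\pi_1,\pi_2$;
- $\mathsf{pk}$, $\mathsf{sk}$, $\mathsf{dec}$, and encryption $\{m\}^r_y$ of plaintext $m$ with key $y$ and seed $r$;
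- $\mathsf{eq}$, $\mathsf{true}$, $\mathsf{false}$, and the conditional $\mathsf{if}(c,u,v)$;
- the zero symbol $\mathbf 0(\cdot)$, which stands for a string of zeros as long as its argument;
- infinitely many adversarial symbols of each arity and sort.

Length rules may add constants and padding symbols. A *condition* is a term of Boolean sort. We write $\neg c$ for $\mathsf{if}(c,\mathsf{false},\mathsf{true})$ and $c\wedge d$ for $\mathsf{if}(c,d,\mathsf{false})$. Size is the number of symbol occurrences.

The congruence $=_R$ is generated by four groups of equations.

- $R_1$: $\pi_i\langle x_1,x_2\rangle=x_i$, $\ \mathsf{eq}(x,x)=\mathsf{true}$, $\ \mathsf{dec}(\{x\}^z_{\mathsf{pk}(y)},\mathsf{sk}(y))=x$.
- $R_2$: $f(..,\mathsf{if}(c,x,y),..)=\mathsf{if}(c,f(..,x,..),f(..,y,..))$, for any argument of $f\ne\mathsf{if}$ and for the first argument of $\mathsf{if}$.
- $R_3$: $\mathsf{if}(c,x,x)=\mathsf{if}(\mathsf{true},x,y)=\mathsf{if}(\mathsf{false},y,x)=x$, and $\mathsf{if}(c,\mathsf{if}(c,x,y),z)=\mathsf{if}(c,x,\mathsf{if}(c,y,z))=\mathsf{if}(c,x,z)$.
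- $R_4$: $\mathsf{if}(c,\mathsf{if}(d,x,y),z)=\mathsf{if}(d,\mathsf{if}(c,x,z),\mathsf{if}(c,y,z))$, and likewise for the else branch.

A *value* is an if-free term. A *valuation* $\nu$ maps values to $\{0,1\}$, with $\nu(\mathsf{true})=1$ and $\nu(\mathsf{false})=0$. The *free value* of a term under $\nu$ is computed bottom-up. An $\mathsf{if}$ selects a branch by applying $\nu$ to the value of its condition. Any other symbol is applied to the values of its arguments, followed by an $R_1$ step at the root if one is possible.

**Lemma 1.** *Two terms with the same free value under every valuation are $R$-equal.*

*Proof.* By $R_1$ and $R_2$, each is equal to a decision tree whose conditions and leaves are $R_1$-normal values. Let $c_1,\dots,c_n$ be the conditions of the two trees other than $\mathsf{true}$ and $\mathsf{false}$. By $R_3$ and $R_4$, each tree equals the complete tree testing $c_1,\dots,c_n$ in order. The leaves of that tree are the free values under the $2^n$ assignments. ∎

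## III. Axioms

### A. Structural Rules

Derivations are finite trees. The rules Perm, Restr and Dup permute, delete and duplicate components, in the same way on both sides. Sym exchanges the sides, and R replaces a component by an $R$-equal term. FA applies the same symbol $f\neq\mathbf 0$ to corresponding components. The case study rule, for if-free $c,c'$, is

$$
\frac{\vec w,c,(u_i)_i\sim\vec w',c',(u'_i)_i\qquad \vec w,c,(v_i)_i\sim\vec w',c',(v'_i)_i}{\vec w,(\mathsf{if}(c,u_i,v_i))_i\sim\vec w',(\mathsf{if}(c',u'_i,v'_i))_i}\ \mathrm{CS}.
$$

### B. Cryptographic Assumptions

A *setting* consists of:

- a finite set $K$ of names;
- finitely many distinct names $\rho_i\notin K$, the *challenge seeds*, each with a key $k_i\in K$;
- two vectors $\vec m,\vec m'$ of terms, the *plaintexts*;
- a permutation $\mu$ of the names.

A term is *public* if it contains no $\rho_i$, and contains names $k\in K$ only in subterms $\mathsf{pk}(k)$. The left side of a CCA2 axiom has components of three kinds.

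1. Public terms.
2. *Challenges* $\alpha_i=\{m_i\}^{\rho_i}_{\mathsf{pk}(k_i)}$.
3. *Decryption calls.* Let $k\in K$. Let $u$ be built, without $\mathsf{if}$ and $\mathbf 0$, from public names, public keys of $K$, challenges and earlier calls. The call on $u$ is a nested conditional that returns $\mathbf 0(\mathsf{dec}(u,\mathsf{sk}(k)))$ if one of the *guards* $\mathsf{eq}(u,\alpha_i)$, $i\in Y$, holds, and returns $\mathsf{dec}(u,\mathsf{sk}(k))$ otherwise.

To define $Y$, let $\tilde u$ be $u$ with the plaintexts of the challenges under $\mathsf{pk}(k)$ replaced by a constant. Then $i\in Y$ iff $\rho_i$ occurs in the $R$-normal form of $\tilde u$.

The right side of the axiom is obtained by using $\vec m'$ instead of $\vec m$, keeping the sets $Y$, and applying $\mu$. With $K=\emptyset$ we get the *renaming axioms* $\vec u\sim\vec u\mu$.

This is the schema of [1, Appendix II], closed under Restr. There the right-hand seeds may be different names, which $\mu$ absorbs. As in the soundness proof of [1], challenge seeds enter $u$ only through challenges and calls. The schema in [1] also restricts the use of keys, seeds and $\mathbf 0$ in plaintexts. Our derivations meet these restrictions, because their plaintexts are public names. Our underivability proofs do not need them.

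### C. Lengths

Each axiom requires $\mathsf{EQL}(m_i,m'_i)$ for all $i$, where the length predicate $\mathsf{EQL}$ is a parameter of the system.

Let $h$ be an adversarial symbol of positive arity. A term is *$h$-measurable* if each occurrence of $h$ lies in the first argument of an $\mathsf{if}$, in a key or seed argument of an encryption or decryption, or below a padding symbol.

**Definition 1.** A length predicate is *standard* if it holds for every pair of names, and relates only terms that are $h$-measurable for every such $h$.

The predicate defined in [1, Appendix II-B], for block ciphers, is standard. It gives every name the same length, and it has no rule for adversarial symbols. Its recursion skips only the arguments listed above.

*Remark 1.* As printed, the schema allows a call on $u=\alpha_i$, which yields $\mathbf 0(m_i)\sim\mathbf 0(m'_i)$. For names $n,n'$ one can then derive $\mathsf{eq}(\mathbf 0(n),\mathbf 0(n'))\sim\mathsf{true}$, contrary to [1, Proposition 6]. So such calls may be unintended. Our derivations never make them and our underivability proofs allow them, so our results hold under both readings. We do not use the proof normalization of [1].

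## IV. Main Results and Difficulties

Reductions are polynomial-time many-one reductions.

**Theorem 1.** *For every standard length predicate, derivability from Ax is EXPSPACE-hard, even for formulas with a single key pair.*

**Theorem 2.** *For every length predicate, derivability of plain formulas from Ax is coNEXPTIME-complete.*

**Theorem 3.** *For every length predicate, each derivable plain formula of size $n$ has a derivation of size $2^{2^{O(n)}}$. For each $n\ge2$, some derivable plain formula of size $O(n)$ needs at least $2^{2^n-2}$ axiom occurrences in every derivation tree.*

The idea is that a case study gives the prover one bit of information, but restricts the axioms that remain usable above it. We use two such restrictions.

*a) Committing to a Renaming.* Consider

$$\langle\mathsf{if}(p(b),a_1,a_0),\,b\rangle\qquad\text{and}\qquad\langle a,\,\mathsf{if}(q(a),b_1,b_0)\rangle .$$

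Each term is derivably equivalent to $\langle a,b\rangle$. To relate them to each other, the prover must know $p(b)$ before choosing the name sent to $a$, and must know $q(a)$ before choosing the image of $b$. But a case study on $p(b)$ fixes the image of $b$, and one on $q(a)$ fixes the preimage of $a$. Encrypting the second components breaks this circle, provided the ciphertext is used as a challenge.

*b) Committing to a Disjunction.* Suppose $k\in K$, and consider $\mathbf 0(\mathsf{dec}(h(\gamma_1,\dots,\gamma_\ell),\mathsf{sk}(k)))$ for ciphertexts $\gamma_j$. FA cannot build this term. A decryption call can, but only if *some* $\gamma_j$ is a challenge. A case study on a condition containing the term thus imposes a clause on the set of challenges. Exponentially many clauses are available, and the prover chooses which to incur.

The main difficulty is that a derivation may introduce arbitrary terms and axioms, so these explanations do not yet prove underivability. We handle all derivations at once, through a second interpretation of terms.

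## V. Derivations as Decision Trees

### A. From Trees to Derivations

Fix a goal $t\sim t'$, and put $c_0=t$ and $c'_0=t'$. A *path* is a sequence of steps $(c_j,c'_j,\epsilon_j)$, $1\le j\le n$, where $c_j,c'_j$ are if-free $R_1$-normal conditions and $\epsilon_j$ is a bit. To *split* on $(c,c')$ is to form the two extensions by $(c,c',1)$ and $(c,c',0)$.

**Definition 2.** A path is *closed* if some derivable formula $s_0,\dots,s_n\sim s'_0,\dots,s'_n$ has the following property. For each $i$, the terms $s_i$ and $c_i$ have the same free value whenever $\nu(c_j)=\epsilon_j$ for all $j>i$. The same holds for the primed terms.

**Lemma 2.** *If both extensions in a split are closed, so is the path. If the empty path is closed, then $t\sim t'$ is derivable.*

*Proof.* Take the formulas for the two extensions. By Lemma 1, their last components can be rewritten to $c$ and $c'$. Apply CS with empty $\vec w$. Each resulting component $\mathsf{if}(c,s_i^1,s_i^0)$ has the required value for either truth value of $c$, and likewise on the right. The second claim follows from Lemma 1. ∎

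In particular, a path is *closed by renaming* if one permutation sends each $c_j$ to $c'_j$ for $j\geq1$, the path determines the values of $t$ and $t'$, and the permutation sends the first value to the second.

### B. From Derivations to Trees

Fix an adversarial symbol $h$ of positive arity and a new constant $\star$. The *coarse value* $[\![u]\!]_\nu$ is computed like the free value, with two further reductions at the root.

- $\mathbf 0(s)$ becomes $\star$, unless $s$ has the form $\mathsf{dec}(h(\dots),\cdot)$.
- If $s'$ is a ciphertext and $s\ne s'$, then $\mathsf{eq}(s,s')$ becomes $\mathsf{true}$ when $s=h(\dots,s',\dots)$, and $\mathsf{false}$ otherwise.

The equations $R_1$ still hold, and $R_2,R_3,R_4$ hold because $\mathsf{if}$ selects a branch. So $R$-equal terms have the same coarse value. Evaluation creates no names and commutes with permutations of names. On plain terms, coarse and free values agree.

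The *skeleton* $\bar s$ of a value is obtained by replacing every plaintext with $\star$. A valuation is *blind* if $\nu(s)$ depends only on $\bar s$.

**Definition 3.** The *handles* of a setting are the values $\chi_i=\{\star\}^{\rho_i}_{\mathsf{pk}(k_i)}$. A *view* is a value such that:

- **(V1)** each $\rho_i$ occurs only as the seed of a subterm $\chi_i$, and each $k\in K$ occurs only in subterms $\mathsf{pk}(k)$ or in the key of subterms $\mathsf{dec}(\cdot,\mathsf{sk}(k))$;
- **(V2)** in each subterm $\mathbf 0(\mathsf{dec}(h(\vec s),\mathsf{sk}(k)))$ with $k\in K$, some $s_j$ is a handle.

The *filling* $v[\vec s]$ of a view replaces each $\chi_i$ by $\{s_i\}^{\rho_i}_{\mathsf{pk}(k_i)}$. Given a setting and a blind valuation $\nu$, put $\nu^\mu(s)=\nu(s\mu^{-1})$. Write $s\approx s'$ if, for some view $v$,

$$s=v\big[[\![\vec m]\!]_\nu\big]\qquad\text{and}\qquad s'=v\big[[\![\vec m']\!]_\nu\big]\mu .$$

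In that case

$$\bar s=\bar v,\qquad \bar s'=\bar s\mu,\qquad \nu^\mu(s')=\nu(s).\tag{1}$$

**Lemma 3.** *Consider a derivation of $\vec u\sim\vec u'$ whose axioms have $h$-measurable plaintexts. There is a binary tree with one leaf per axiom occurrence, with inner nodes labelled by pairs $(c,c')$ of values and leaves labelled by settings, such that the following holds.*

*Let $\nu$ be blind. Follow it from the root, taking branch $\nu(c)$ at each node $(c,c')$. For the setting of the leaf reached, $c\approx c'$ at every node on the way, and $[\![u_i]\!]_\nu\approx[\![u'_i]\!]_{\nu^\mu}$ for all $i$.*

*Proof.* See Appendix I. ∎

For a standard length predicate, the hypothesis holds for every $h$. For an arbitrary predicate, it holds if $h$ does not occur in the derivation.

## VI. Forcing a Choice

The *gadget symbols* are Boolean adversarial symbols $P,p,q$. The *gadget names* are $a,a_0,a_1,b,b_0,b_1$ and, for $1\le j\le\ell$, the names $d_j,d'_j,e_j^0,e_j^1$. Put

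$$\xi_j=\mathsf{if}(P(d_j),\mathsf{true},\mathsf{false}),\qquad \tau=\bigwedge_j\big(P(e^1_j)\wedge\neg P(e^0_j)\big).$$

The gadget has three parameters: a condition $C$, a term $\sigma$, and a context $E$. Gadget names and symbols occur in $C$ and $\sigma$ only inside the $\xi_j$. The values of $\sigma$ contain no ciphertext. The context $E[\cdot]$ is either empty or $\{\cdot\}^r_{\mathsf{pk}(k)}$, for two further names $r,k$. The goal is $t\sim t'$, where

$$t=\big\langle\mathsf{if}(C\wedge p(b,\sigma),a_1,a_0),\ E[b]\big\rangle,\qquad t'=\big\langle a,\ E[\mathsf{if}(\tau\wedge q(a),b_1,b_0)]\big\rangle .\tag{2}$$

The prover chooses a string $x\in\{0,1\}^\ell$ by sending $d_j$ to $e_j^{x_j}$. To make this precise, call a step *diagonal* if it has the form $(c,c,\epsilon)$ with no gadget name in $c$. For a path $\beta$ of diagonal steps, let $\beta_x$ be $\beta$ followed by the steps

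$$\big(P(d_j),P(e_j^{x_j}),x_j\big),\qquad\big(P(d'_j),P(e_j^{1-x_j}),1-x_j\big)\qquad(1\le j\le\ell).$$

On $\beta_x$, the vector $\xi$ evaluates to $x$ on the left, and $\tau$ is true on the right.

**Lemma 4.** *(i) If $\beta_x$ is closed, so is $\beta$. (ii) If the left side of $\beta_x$ forces $C$ to be false, then $\beta_x$ is closed.*

*Proof.* The renamings below send $d_j$ to $e_j^{x_j}$ and $d'_j$ to $e_j^{1-x_j}$, and fix all non-gadget names.

(i) Split $\beta$ on the $2\ell$ displayed pairs. On each branch other than $\beta_x$, the condition $\tau$ is false, so $t'$ has value $\langle a,E[b_0]\rangle$. Make diagonal splits until the truth of $C$ and the value $s$ of $\sigma$ are determined. Then split on $(p(b,s),p(b_0,s))$. Now $t$ has a value $\langle a_i,E[b]\rangle$, and the renaming with $a_i\mapsto a$ and $b\mapsto b_0$ closes the path. Conclude by Lemma 2.

(ii) Here $t$ has value $\langle a_0,E[b]\rangle$. Split on $(q(a_0),q(a))$. For outcome $l$, rename with $a_0\mapsto a$ and $b\mapsto b_l$. ∎

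Conversely, take a tree for (2) given by Lemma 3. A *walk* descends it as follows. At a node $(c,c')$, the answer is forced if $c$ is $\mathsf{true}$ or $\mathsf{false}$, and is repeated if $\bar c$ was met before. Otherwise:

- if $c$ has head $P$, answer 1 iff $c'$ is one of the $P(e_j^1)$;
- if $c$ has head $p$, answer 1 iff an earlier node is labelled $(q(a_0),q(a))$;
- if $c$ has head $q$, answer 1 iff an earlier node has a label $(p(b,\cdot),p(b_0,\cdot))$;
- in all other cases, the answer is a *free choice*.

**Lemma 5.** *For every walk there is $x\in\{0,1\}^\ell$ with the following property. Let $\nu_0$ be a blind valuation that agrees with the free choices, has $\nu_0(P(d_j))=x_j$ for all $j$, and makes $C$ true in the coarse interpretation. Then:*

1. *$E$ is the encryption, and $\{\star\}^r_{\mathsf{pk}(k)}$ is a handle of the setting at the leaf;*
2. *$[\![\sigma]\!]_{\nu_0}$ contains no challenge seed of that setting.*

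*Proof.* Some blind valuation follows the walk. By Lemma 3 and (1), every label on it satisfies $\bar c'=\bar c\mu$, where $\mu$ is the permutation at the leaf. Let $x_j=1$ iff $d_j\mu\in\{e_1^1,\dots,e_\ell^1\}$.

Given $\nu_0$, put $A=p(b,[\![\sigma]\!]_{\nu_0})$ and $B=q(a\mu^{-1})$. Define bits $i,l$ by $i=1$ iff $a_0\mu=a$, and $l=1$ iff $b\mu=b_0$. Then

$$a_i\mu\ne a\qquad\text{and}\qquad b\mu\ne b_l.\tag{3}$$

Change $\nu_0$ on values with head $P$, $p$ or $q$, to get a blind $\nu$ such that:

- $\nu$ follows the walk;
- for each name $n$, $\nu(P(n))=1$ iff $n\mu\in\{e_1^1,\dots,e_\ell^1\}$;
- $\nu(A)=i$ if $A$ was not met, and $\nu(B)=l$ if $B$ was not met.

The rule for $P$ makes these requirements compatible. The evaluation of $C$ and $\sigma$ is unchanged, and $\tau$ is true under $\nu^\mu$. Lemma 3 gives

$$\langle a_{\nu(A)},E[b]\rangle\approx\langle a,E[b_{\nu(B)}]\rangle.\tag{4}$$

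By (1) and (3), $\nu(A)\ne i$, so $A$ was met. Had $B$ been met before $A$, the rule for $p$ would have answered $i$. Hence $B$ is met after $A$ or never, and in both cases $\nu(B)=l$.

If the view witnessing (4) contained no handle, we would have $b\mu=b_l$, against (3). This proves claim 1. Finally, $A$ labels a node of the walk, so it is a filling of a view. It contains no ciphertext, so it is that view, and (V1) gives claim 2. ∎

*Remark 2.* Both terms of (2) are derivably equivalent to $\langle a,E[b]\rangle$. Split on pairs $(c,c)$ until the value is determined, then exchange $a_i$ with $a$, or $b_l$ with $b$. So (2) always follows from the structural rules, the renaming axioms and one use of transitivity.

## VII. Hardness for Exponential Space

### A. The Probe Game

An *option* is a string in $\{0,1\}^\ell$. A *probe* is a tuple $(s,y_1,y_2,y_3)$ of one bit and three options. A *table* $T$ assigns a bit to each probe. A game is given by a Boolean formula $\Phi(x,T)$ over variables $x_1,\dots,x_\ell$ and gates $T(s,\vec\varphi_1,\vec\varphi_2,\vec\varphi_3)$. In a gate, $s$ is constant and each $\vec\varphi_i$ is a list of $\ell$ gate-free formulas.

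Prover asks probes, each at most once, and Refuter answers each with a bit. Asking $(s,y_1,y_2,y_3)$ *discards* the options $y_1,y_2,y_3$. Prover ends the game by naming an option $x$. She wins if $x$ is not discarded and $\Phi(x,T)$ holds for every table that agrees with the answers. The game is finite, so one player has a winning strategy.

**Lemma 6.** *Deciding whether Prover wins is EXPSPACE-hard.*

*Proof.* We reduce from succinct QBF. An instance is a circuit that recognizes a set $\Gamma$ of 3-clauses over variables $z_i,w_i$, where $1\le i\le N=2^n-1$ and indices are written in binary. The question is whether

$$\forall z_1\exists w_1\cdots\forall z_N\exists w_N\ \textstyle\bigwedge\Gamma\tag{5}$$

is true. This problem is EXPSPACE-hard. Indeed, EXPSPACE equals alternating exponential time [3]. Such a machine can first make all its binary choices, in strict alternation, and then run deterministically. Take the Cook–Levin clauses of the deterministic run, with the tableau variables among the last $w_i$. These clauses can be recognized in polynomial time.

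As EXPSPACE is closed under complement, it suffices to build a game that Prover wins iff (5) is false.

*The game.* There are two disjoint kinds of meaningful options, padded with zeros to a common length. For $0\le i\le N$ and $c\in\{0,1\}$ there is one string $D(i,c)$. A *clause option* lists a clause and the gate values of an accepting run of the circuit on it.

For $1\le i\le N$, the probes $\mathrm{ok}(i,c)$ and $\mathrm{val}(i,c)$ of *level* $i$ are

$$\big(s,\ D(i,1-c),\ D(i-1,0),\ D(i-1,1)\big)$$

with $s=0$ and $s=1$ respectively. We use the same notation for their table entries. The formula $\Phi(x,T)$ holds in exactly two cases.

- $x=D(i,c)$ with $i\ge1$ and $\mathrm{ok}(i,c)=0$, and either $i=1$ or some $\mathrm{ok}(i-1,c')$ is 1.
- $x$ is a clause option, some $\mathrm{ok}(N,c)$ is 1, and all literals of the clause are *refuted*. The literal "$z_i=\epsilon$" is refuted if $\mathrm{ok}(i,1-\epsilon)=1$. The literal "$w_i=\epsilon$" is refuted if, for some $c$, $\mathrm{ok}(i,c)=1$ and $\mathrm{val}(i,c)=1-\epsilon$.

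This formula can be written in polynomial time.

*Suppose (5) is false.* For $i=1,\dots,N$, Prover picks $z_i$ by a winning universal strategy and asks $\mathrm{ok}(i,z_i)$. If the answer is 0, she wins by naming $D(i,z_i)$, which is not discarded. Otherwise she asks $\mathrm{val}(i,z_i)$ and takes the answer as $w_i$. After level $N$ some clause is false, and she names its option.

*Suppose (5) is true.* Refuter answers 0 to probes that have no level. He keeps a number $\lambda$, initially 0, of levels played in order, whose entries are fixed.

When a probe of $(\lambda+1,c)$ is asked, he increments $\lambda$, sets $z_\lambda=c$, and picks $w_\lambda$ by a winning existential strategy. He fixes $\mathrm{ok}(\lambda,c)=1$, $\mathrm{ok}(\lambda,1-c)=0$ and $\mathrm{val}(\lambda,\cdot)=w_\lambda$.

When a probe of level $j>\lambda+1$ is asked, we say that Prover *skips*. Refuter then stops updating $\lambda$ and fixes all remaining entries. He sets $\mathrm{ok}(i,\cdot)=1$ for $\lambda<i<j-1$ and $\mathrm{ok}(i,\cdot)=0$ for $i\ge j-1$, with arbitrary val entries.

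Suppose Prover names an undiscarded $D(i,c)$ with $i\ge1$.

- If $i\le\lambda$, then $D(i,1-z_i)$ is discarded. So $c=z_i$ and $\mathrm{ok}(i,c)=1$.
- If $i>\lambda$ and she never skipped, some completion of the answers has $\mathrm{ok}(i,c)=1$.
- If $i>\lambda$ and she skipped to $j$, then $i\ne j-1$, because the skip discarded both options of that level. For $i<j-1$ we have $\mathrm{ok}(i,c)=1$. For $i\ge j$ we have $i>1$, and both ok entries of level $i-1$ are 0.

In each case she loses. Suppose instead that she names a clause option. If $\lambda<N$, some completion has both ok entries of level $N$ equal to 0. If $\lambda=N$, the refuted literals are those false under $(z,w)$, and this assignment satisfies $\Gamma$. She loses again. ∎

### B. Encoding the Game

Take new names $o$ and $r_j^\epsilon$, Boolean adversarial symbols $g_0,g_1$, and an adversarial symbol $h$ of arity $\ell$. For an option $y$, put

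$$\gamma_j^\epsilon=\{o\}^{r_j^\epsilon}_{\mathsf{pk}(k)},\qquad H_y=h(\gamma_1^{y_1},\dots,\gamma_\ell^{y_\ell}),\qquad Z_y=\mathbf 0(\mathsf{dec}(H_y,\mathsf{sk}(k))).$$

The probe $(s,y_1,y_2,y_3)$ is represented by the condition $g_s(Z_{y_1},Z_{y_2},Z_{y_3})$. These *probe terms* are their own free and coarse values, and have distinct skeletons.

We also allow conditions in place of bits: $\gamma_j^c$ means $\mathsf{if}(c,\gamma_j^1,\gamma_j^0)$, and similarly for $r_j^c$. Let $\hat\Phi$ be $\Phi$ with each $x_j$ replaced by $\xi_j$, and each gate by $g_s(Z_{\vec\varphi_1},Z_{\vec\varphi_2},Z_{\vec\varphi_3})$. Instantiate (2) with

$$C=\bigwedge_j\mathsf{eq}\big(H_\xi,\gamma_j^{\xi_j}\big),\qquad\sigma=\mathsf{if}\big(\hat\Phi,\langle r_1^{\xi_1},\dots,r_\ell^{\xi_\ell}\rangle,r\big),\qquad E=\{\cdot\}^r_{\mathsf{pk}(k)}.$$

This takes polynomial time.

**Lemma 7.** *For a standard length predicate, if Prover wins then $t\sim t'$ is derivable.*

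*Proof.* Follow her strategy, making a diagonal split on the term of each probe she asks. Consider a finished play, in which she names $x$. Make further diagonal splits on all the *tests* $\mathsf{eq}(H_y,\gamma_j^{y_j})$, for all $y$ and $j$. By Lemma 2, it suffices to close each resulting path $\beta$.

If a test for some $y$ has outcome 0, then $C$ is false on $\beta_y$, and Lemma 4 closes $\beta$.

Otherwise all tests have outcome 1, and by Lemma 4(i) it suffices to close $\beta_x$. On this path $C$ is true. Since Prover has won, $\sigma$ has value $s=\langle r_1^{x_1},\dots,r_\ell^{x_\ell}\rangle$. Split on $(p(b,s),p(b,s))$, with outcome $i$, and then on $(q(a_i),q(a))$, with outcome $l$. The values of $t$ and $t'$ are now $\langle a_i,E[b]\rangle$ and $\langle a,E[b_l]\rangle$.

Use the following setting, whose length conditions hold because all plaintexts are names.

- $K=\{k\}$.
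- Each $r_j^{1-x_j}$ is a challenge seed, with plaintext $o$ on both sides.
- The name $r$ is a challenge seed, with plaintexts $b$ and $b_l$.
- $\mu$ exchanges $a_i$ with $a$, each $d_j$ with $e_j^{x_j}$, and each $d'_j$ with $e_j^{1-x_j}$.

For each discarded $y$, let $\delta_y$ be the decryption call on $H_y$. It is the same term on both sides. Its guards are the tests $\mathsf{eq}(H_y,\gamma_j^{y_j})$ with $y_j\ne x_j$, and there is at least one because $y\ne x$. So $\delta_y$ has free value $Z_y$ whenever all tests are true.

The tests come after the probes in the path. Definition 2 therefore lets us replace each $Z_y$ by $\delta_y$ in the probe terms. After this replacement, the conditions of the path and the values of $t,t'$ are built by the same $\mathbf 0$-free contexts from corresponding public names, $\mathsf{pk}(k)$, challenges and calls. In particular, the names $r_j^{x_j}$ in $s$ are public. One CCA2 axiom, followed by Restr, Dup, Perm and FA, closes the path. ∎

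**Lemma 8.** *For a standard length predicate, if Refuter wins then $t\sim t'$ is not derivable.*

*Proof.* Suppose there is a derivation. Apply Lemma 3 with the symbol $h$ above, and walk down the tree. At a free choice whose left label has the skeleton of a probe term, submit that probe to Refuter's winning strategy and use his answer. At other free choices answer 0. Let $x$ be given by Lemma 5.

Let $T$ be any table that agrees with Refuter's answers. Choose a blind $\nu_0$ that agrees with the free choices, with $T$ on probe terms, and with $x$ on the $P(d_j)$. The coarse value of $C$ is $\mathsf{true}$, by the rule for $\mathsf{eq}$. By Lemma 5, $k\in K$, the name $r$ is a challenge seed, and $[\![\sigma]\!]_{\nu_0}$ contains no challenge seed. Hence $\Phi(x,T)$ holds, and no $r_j^{x_j}$ is a challenge seed.

This is true for every such $T$. Since Refuter wins, $x$ must have been discarded. So the skeleton of some left label on the walk contains $\bar Z_x$. By Lemma 3 and (1), some view has that skeleton. This view has a subterm $\mathbf 0(\mathsf{dec}(h(\vec s),\mathsf{sk}(k)))$ in which each $s_j$ is a ciphertext with seed $r_j^{x_j}$. None of them is a handle, which contradicts (V2). ∎

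Lemmas 6, 7 and 8 prove **Theorem 1**. ∎

## VIII. Plain Formulas

Let $\Phi(x,T)$ now be a Boolean formula whose gates apply one Boolean function $T$ to variables and constants. Obtain $\hat\Phi$ by replacing $x_j$ with $\xi_j$, and $T$ with an adversarial symbol $g$. Let $F_\Phi$ be the formula (2) with $C=\neg\hat\Phi$, $\sigma=\mathsf{true}$ and $E$ empty. It is plain, and its size is $O(|\Phi|+\ell)$.

Given a derivation of $F_\Phi$, apply Lemma 3 with an $h$ that does not occur in it. In a walk, regard a left label $g(\vec\epsilon)$, with Boolean constants $\vec\epsilon$, as a query to $T$. Answer all other free choices by 0.

**Lemma 9.** *(i) If $\forall T\,\exists x\,\Phi(x,T)$, then $F_\Phi$ is derivable. (ii) In the tree of any derivation of $F_\Phi$, for every walk there is an $x$ such that $\Phi(x,T)$ holds for all $T$ that agree with the answers.*

*Proof.* (i) Make diagonal splits on all the $g(\vec\epsilon)$. Each resulting path fixes $T$. Choose $x$ with $\Phi(x,T)$ and apply Lemma 4. (ii) Since $E$ is empty, Lemma 5 says that no such $T$ makes $C$ true at $x$. ∎

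**Lemma 10.** *For every length predicate, derivability of plain formulas is in coNEXPTIME. A derivable plain formula of size $n$ has a derivation of size $2^{2^{O(n)}}$.*

*Proof.* See Appendix II. ∎

*Proof of Theorem 2.* The following problem is NEXPTIME-complete [4]. Given a Boolean formula $B$, decide whether some Boolean function $T$ satisfies $B(z,y_1,y_2,y_3,T(y_1),T(y_2),T(y_3))$ for all strings $z,y_1,y_2,y_3$ of the given lengths. Put $x=(z,y_1,y_2,y_3)$ and $\Phi=\neg B$.

If there is no such $T$, then $F_\Phi$ is derivable by Lemma 9(i). If there is one, a walk answering according to it would contradict Lemma 9(ii), so $F_\Phi$ is not derivable. Lemma 10 gives membership. ∎

*Proof of Theorem 3.* The upper bound is in Lemma 10. For the lower bound, let $M=2^n-1$, and let $x=(i,i',j,j')$ consist of four $n$-bit numbers. Let $\Phi$ be

$$\big[T(i,0)=T(i,M)\big]\ \vee\ \big[i\ne i'\wedge j'=j+1\wedge T(i,j)\ne T(i,j')\wedge T(i',j)\ne T(i',j')\big].$$

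It has size $O(n)$, since $j'=j+1$ is a conjunction of conditions on adjacent bits. If all $2^n$ rows of $T$ have different ends, each row changes value at one of $M$ positions, so two rows change at the same position. Thus $F_\Phi$ is derivable by Lemma 9(i).

Take any derivation and walk as follows. When a row is first queried, give it an unused position $j<M$. Fix it as one of the two complementary rows that change only between $j$ and $j+1$. These two choices give opposite answers to the query.

Suppose a leaf is reached with at most $M-2$ rows fixed, and let $x$ be given by Lemma 9(ii). We can fix rows $i$ and $i'$ in the same way, if they are not yet fixed, and then $\Phi(x,T)$ is false. This is a contradiction. So every such walk makes at least $M-1$ binary choices, and the tree has at least $2^{M-1}=2^{2^n-2}$ leaves. ∎

## IX. Related Works

The rules, the upper bound and the question come from Koutsos [1], building on [2]. The picture of a derivation as a tree of case studies with one CCA2 instance per branch is also his. He obtains it by commuting rules and eliminating cuts. Lemma 3 extracts a weaker, semantic invariant by a direct induction.

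For reachability properties in the Bana–Comon model, a decision procedure is given in [6]. Automated reasoning for indistinguishability is pursued in [9].

Cheval, Kremer and Rakotonirina [5] show that trace equivalence and labelled bisimilarity are coNEXPTIME-complete for bounded processes with destructor subterm convergent theories. Their lower bounds start from succinct satisfiability, as does our Theorem 2. Their problem is semantic equivalence against a Dolev–Yao attacker, whereas ours is derivability, and is hard on valid formulas. By Theorem 1, with a standard length predicate our problem is strictly harder than theirs unless coNEXPTIME = EXPSPACE.

Two of our tools are borrowed. Hiding plaintexts in skeletons and views is in the spirit of the patterns of Abadi and Rogaway [7]. Counting an adversary's free choices, as in Theorem 3, is the standard method for tree-like resolution lower bounds [8].

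## X. Conclusion

With the length rules of [1], derivability from Ax is EXPSPACE-hard. On plain formulas it is coNEXPTIME-complete, and tree-like derivations have doubly exponential worst-case size. The hardness comes from the commitments that case studies impose when transitivity is absent.

Two questions remain open. Is the full problem in EXPSPACE for the block-cipher predicate? And does it become easier if FA is allowed on $\mathbf 0$, which would defeat the reduction of Section VII?

## Appendix I. Proof of Lemma 3

Write $f^\circ$ for the operation on values that interprets $f$ in the coarse interpretation. "Measurable" means $h$-measurable.

By induction, coarse values of measurable terms are measurable, since a reduction returns a constant, a component of a pair, or a plaintext. A value $\mathsf{dec}(h(\dots),\cdot)$ is not measurable. Hence

$$\mathbf 0^\circ([\![m]\!]_\nu)=\star\quad\text{for every measurable }m.\tag{6}$$

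The same induction, with $\mathsf{pk}(k)$ as a base case, shows that values of public terms are public. They are views without handles.

**Lemma 11.** *Let $\vec v$ be views and $f\notin\{\mathsf{if},\mathbf 0\}$. Then $f^\circ(\vec v)$ is a view, and $f^\circ(\vec v[\vec s])=f^\circ(\vec v)[\vec s]$ for all $\vec s$. The same holds for $\mathsf{dec}^\circ(v,\mathsf{sk}(k))$ with $k\in K$, if the view $v$ is not a handle with key $k$.*

*Proof.* Filling preserves head symbols and fixes names. It is injective on views, because one recovers the view by turning the outermost ciphertexts with challenge seeds back into handles.

The term $f(\vec v)$ is a view. It is not a handle, since $\rho_i$ is not a view. So the claim holds if no reduction applies either before or after filling. Whether a reduction applies depends only on head symbols and on equalities between views or names of $K$. Filling preserves and reflects these.

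A projection returns a component of a pair, which is a view and commutes with filling. An equality test returns the same constant before and after filling.

In a decryption redex, the ciphertext is not a handle. If the key $\mathsf{sk}(y)$ is a view, this is because $y\notin K$. If the key is $\mathsf{sk}(k)$ with $k\in K$, it is the hypothesis. So the plaintext is a view and commutes with filling. ∎

For a term $w$ built in a CCA2 axiom, write $w(\vec n)$ for the term obtained with plaintexts $\vec n$, keeping the sets $Y$ fixed.

**Lemma 12.** *Suppose $\vec m$ is measurable. For each decryption call $\delta$ there is a view $d$ such that $[\![\delta(\vec n)]\!]_\nu=d\big[[\![\vec n]\!]_\nu\big]$ for all $\nu$ and all measurable $\vec n$.*

*Proof.* We use induction on the order of the calls. Let $\delta$ have argument $u$ and key $k$. By Lemma 11 and the induction hypothesis, some view $v$ has the stated property for $u$. The guard for $i$ then has value $\mathsf{eq}^\circ(v,\chi_i)$. This is $\mathsf{true}$ if $v=\chi_i$ or $v=h(\dots,\chi_i,\dots)$, and $\mathsf{false}$ otherwise.

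*Case 1: $v=\chi_i$ with $k_i=k$.* The term $\tilde u$ that defines $Y$ has the form $u(\vec n)$, where $\vec n$ comes from $\vec m$ by replacing subterms with a constant. This $\vec n$ is measurable, so the value of $\tilde u$ contains $\rho_i$. The $R$-normal form of $\tilde u$ has the same value, and evaluation creates no names. Hence $i\in Y$, and the corresponding guard is true. By (6), we can take $d=\star$.

*Case 2: otherwise.* Lemma 11 applies to $w=\mathsf{dec}^\circ(v,\mathsf{sk}(k))$. If no guard is true, take $d=w$. If some guard is true, then $w=\mathsf{dec}(v,\mathsf{sk}(k))$, and there are two possibilities. If $v$ is a handle with another key, take $d=\star$. If $v$ has head $h$ and a handle among its arguments, take $d=\mathbf 0(w)$, which satisfies (V2). ∎

*Proof of Lemma 3.* The rules are closed under exchanging the two sides, if we let R act on either side. So we may move all uses of Sym up to the axioms, without changing the number of axioms. We then argue by induction on the derivation.

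*Axioms.* The tree is a single leaf, labelled by the setting. Corresponding components are related by $\approx$. The view is the value of the term for a public term, a handle for a challenge, and the view of Lemma 12 for a call.

For an axiom followed by Sym, rename the keys, seeds and views by $\mu$. Use the plaintexts $\vec m'\mu,\vec m\mu$ and the permutation $\mu^{-1}$.

*Rules with one premise.* Keep the tree. Perm, Restr and Dup are immediate, and R does not change coarse values. For FA with $f\ne\mathsf{if}$, use Lemma 11. For $f=\mathsf{if}$, the two conditions have the same truth value by (1), so corresponding branches are selected.

*CS.* Join the trees of the two premises below a new root, labelled by the coarse values of $c$ and $c'$. These values do not depend on a valuation, since $c$ and $c'$ are if-free.

Let $\nu$ enter the tree of one premise. As $c$ and $c'$ are components of that premise, the induction hypothesis relates their values at the leaf reached. By (1), $\nu^\mu$ selects the same branch on the right as $\nu$ does on the left. So the components of the conclusion have the values of components of that premise, which are related. ∎

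## Appendix II. Proof of Lemma 10

By FA, Dup and R, a formula is interderivable, at polynomial cost, with the formula that packs each side into one tuple. So consider plain terms $t,t'$ of total size $n$, with sets of names $A,A'$.

Let $Q$ be the set of values, other than $\mathsf{true}$ and $\mathsf{false}$, obtained by evaluating the first argument of an $\mathsf{if}$ in $t$ with an arbitrary choice of branches. Define $Q'$ likewise for $t'$. These sets have $2^{O(n)}$ members, each of size at most $n$ and without ciphertexts. The value of $t$ depends only on the valuation of $Q$, and that of $t'$ only on the valuation of $Q'$.

*a) The Matching Game.* In each round, Prover *settles* new names. She either matches a name of $A$ with a name of $A'$, or declares one name on one side unmatched. Let $\pi$ be the partial injection built so far.

At the start and after each round, Refuter assigns truth values $\nu,\nu'$ to the members of $Q,Q'$ whose names have just become all settled. He must keep $\nu(c)=\nu'(c')$ whenever $c\pi$ is defined and equals $c'$. Such $c$ and $c'$ become available in the same round, so this is always possible.

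When all names are settled, Prover wins iff $[\![t]\!]_\nu\pi$ is defined and equals $[\![t']\!]_{\nu'}$. We show that she has a winning strategy iff $t\sim t'$ is derivable.

*b) From a Strategy to a Derivation.* Extend $\pi$ to an injection $\mu$ by pairing each unmatched name with a fresh name. At each move of Refuter, split on $(c,c\mu)$ for the new $c\in Q$ and on $(c'\mu^{-1},c')$ for the new $c'\in Q'$, without repeating a pair. Every sequence of outcomes is a legal move. Each finished play gives a path that is closed by renaming, so Lemma 2 yields a derivation.

The tree of splits has depth $d\le|Q|+|Q'|$. Each split contributes a constant number of rule applications, on formulas with $O(d+1)$ components of size $O(n2^d)$. The derivation therefore has size $2^{2^{O(n)}}$.

*c) From a Derivation to a Strategy.* Apply Lemma 3 with an $h$ that does not occur in the derivation. Prover descends the tree, keeping the invariant that some blind valuation follows her answers. Following that valuation on to a leaf gives, by (1), one permutation $\mu$ with $\bar c'=\bar c\mu$ at all nodes so far, including the current one.

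At a node $(c,c')$, she reads off the pairs of corresponding names in $\bar c$ and $\bar c'$. She matches each new pair that lies in $A\times A'$. If only its left name is in $A$, or only its right name is in $A'$, she declares that name unmatched. These moves are legal, since all pairs come from one permutation.

She then answers $\nu(c)$ if $c\in Q$, and $\nu'(c')$ if $c'\in Q'$. If both apply, then $c\pi=c'$ and the answers agree. If neither applies, she answers 1 for $c=\mathsf{true}$ and 0 otherwise. The answer depends only on $\bar c$, so the invariant is kept.

At the leaf, she settles the remaining names according to its permutation $\mu$. Define $\tilde\nu(s)$ to be $\nu(s)$ for $s\in Q$, and $\nu'(s\mu)$ for $s\mu\in Q'$. On all other values except $\mathsf{true}$, let it be 0. This valuation is well defined and blind, and it follows her answers.

Lemma 3 and (1) give $[\![t]\!]_\nu\mu=[\![t']\!]_{\nu'}$, since these values contain no ciphertext. Every name of $[\![t]\!]_\nu$ is thus sent into $A'$, and so is matched. Prover wins.

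*d) Complexity.* Prover has $2^{O(n\log n)}$ possible sequences of moves. A strategy for Refuter assigns $2^{O(n)}$ bits to each. It can be guessed, and checked against all sequences, in exponential time. Hence underivability of plain formulas is in NEXPTIME. ∎
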